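\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\one}{\mathbf 1}

\title{A short proof of the multi-condition of stability for a nonlinear
stochastic non-autonomous delay differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a scalar stochastic differential equation with constant discrete and
distributed delays, bounded time varying coefficients and a nonlinear drift term
of order higher than one. Shaikhet's multi-condition of stability for this
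equation is proved without constructing Lyapunov functionals. One pathwise
inequality gives both exponential mean square stability of the linear part and
stability in probability of the full equation. The proof uses only Shaikhet's
inequality $F(t,\lambda)\le0$ on the linear coefficients, for some $\lambda>0$.
His other assumptions, including the contraction condition on the neutral term,
are not needed. A periodic example shows that dropping them enlarges the class of
equations covered.
\end{abstract}

\section{Introduction}

Explicit stability conditions for stochastic delay equations are often found by
passing to an equation of neutral type and building a Lyapunov functional for it
\cite{KoSh,Sh10,Sh13}. In this way Shaikhet \cite{Sh18} derived a family of
$(n+1)^2$ conditions, called a multi-condition, for stability in probability of a
non-autonomous equation with $n$ delays in the drift. Here we give a direct proof
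of his theorem under fewer assumptions. For earlier work on stability in
probability see \cite{Sh95}. Other approaches to stochastic delay equations are
developed in \cite{KaPo,Ng}, and deterministic results are reviewed in
\cite{BeBrDo}.

The equation in question is
\begin{equation}\label{eq}
\begin{gathered}
dx(t)+\Biggl(\sum_{k=0}^n a_k(t)x(t-h_k)
 +\sum_{k=1}^n\int_{t-h_k}^t b_k(s)x(s)\,ds+g(t,x_t)\Biggr)dt\\
{}+\sigma(t)x(t-\tau)\,dw(t)=0,\quad t\ge0,\qquad
x(s)=\phi(s),\quad s\in[-h,0].
\end{gathered}
\end{equation}
The delays satisfy $h_0=0$, $h_1,\dots,h_n>0$, $\tau\ge0$, and $h$ is the largest
of them. The coefficients $a_k$, $b_k$, $\sigma$ are bounded measurable real
functions, $w$ is a standard Wiener process with respect to a filtration
$(\mathfrak F_t)$, and $x_t(s)=x(t+s)$. The nonlinear term obeys
\begin{equation}\label{g}
|g(t,\varphi)|\le\int_{-h}^0|\varphi(s)|^\alpha\,dG(s),\qquad\alpha>1,
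\end{equation}
where $dG$ is a nonnegative measure of finite total mass $G$. The initial
function is a measurable $\mathfrak F_0$-adapted process with
$\|\phi\|^2=\sup_s\E\phi^2(s)<\infty$, and we write
$\|\phi\|_0=\sup_s|\phi(s)|$. Solutions are adapted and continuous for $t\ge0$.
As in \cite{Sh18}, their existence is presupposed.

\begin{defin}
We say that the zero solution of \eqref{eq} is
\begin{itemize}
\item[--] \emph{exponentially mean square stable} if there are $C,\mu>0$ such
that $\E x^2(t)\le C\|\phi\|^2e^{-\mu t}$ for all $\phi$ and all $t\ge0$;
\item[--] \emph{stable in probability} if, given $\varepsilon_1,\varepsilon_2>0$,
one can find $\delta>0$ such that $\|\phi\|_0<\delta$ a.s.\ implies
$\Prob\{\sup_{t\ge0}|x(t)|>\varepsilon_1\}<\varepsilon_2$.
\end{itemize}
\end{defin}

The first property implies the one of the same name in \cite{Sh18}, and the
second is the same as there. Besides It\^o's formula, we need only the following
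classical fact, whose second part is Ville's inequality (see, e.g., \cite{KaSh}).

\begin{theorem}\label{Tmart}
If $N$ is a nonnegative continuous local martingale with $\E N(0)<\infty$, then
\[
\E N(t)\le\E N(0),\qquad
\Prob\Bigl\{\sup_{t\ge0}N(t)\ge a\Bigr\}\le\frac{\E N(0)}{a},\quad a>0.
\]
\end{theorem}

\begin{proof}
Localization and Fatou's lemma give $\E N(\rho)\le\E N(0)$ for every bounded
stopping time $\rho$. Take $\rho=t$ for the first claim. For the second take
$\rho=t\wedge\inf\{s:N(s)\ge a'\}$ with $0<a'<a$, and let $t\to\infty$ and then
$a'\uparrow a$.
\end{proof}

The proof in \cite{Sh18} passes to a neutral variable $z$ and adds to
$e^{\lambda t}z^2$ two functionals containing double integrals, one for the linear
terms and one for $g$. It then applies two Lyapunov type theorems. These require
a lower bound for the functional in terms of $x^2(t)$ rather than $z^2$, a step
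that is not written out there.

Our simplification is to use the weight $e^{\mu t}$ with $\mu<\lambda$. The
hypothesis on the linear part then controls the integral
$\int e^{\mu t}x^2(t)\,dt$ as well. This one integral both recovers $x$ from $z$
and absorbs the nonlinear term. No auxiliary functional, Lyapunov type theorem or
inversion of the neutral operator is required.

The variable $z$ and the quadratic estimate \eqref{point}, which determines the
form of the multi-condition, come from \cite{Sh18}; both are derived in full
below. Changing the order of integration in delay terms and comparing with a
nonnegative local martingale are standard devices, see Mao \cite{Ma} and Liao and
Mao \cite{LiMa}. The first of them does the work of the functional used for the
linear terms in \cite{Sh18}. For linear time-invariant systems and conditions given by
matrix inequalities, Fridman and Shaikhet \cite{FrSh} have already shown that a
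separate stability assumption on the neutral operator can be omitted.

\section{Exponential mean square stability of the linear part}

This section contains the basic inequality and its application to the case
$g\equiv0$.

Fix integers $n_1,n_2\in\{0,\dots,n\}$. Below, $\sum_k$ runs over $k=1,\dots,n$.
Let $\bar a_k=\one_{\{k>n_1\}}a_k$, $\bar b_k=\one_{\{k>n_2\}}b_k$ and
\begin{equation}\label{not}
\begin{aligned}
S(t)&=\sum_{k=0}^{n_1}a_k(t+h_k)+\sum_{k=1}^{n_2}h_kb_k(t),\\
R_k(t,s)&=\one_{\{k\le n_1\}}a_k(s+h_k)+\one_{\{k\le n_2\}}(s-t+h_k)b_k(s),\\
R(t)&=\sum_k\int_{t-h_k}^t|R_k(t,s)|\,ds,\qquad
A_k(t)=\bigl(1+R(t)\bigr)|\bar a_k(t)|,\\
R_k^\lambda(t,s)&=\bigl(S(t)-\lambda\bigr)R_k(t,s)-\bar b_k(s),\\
P_\lambda(t)&=\lambda R(t)
 +\sum_k\Bigl(|\bar a_k(t)|+\int_{t-h_k}^t|\bar b_k(s)|\,ds\Bigr),\\
Q_k^\lambda(t,s)&=|R_k^\lambda(t,s)|+P_\lambda(t)|R_k(t,s)|+R(t)|\bar b_k(s)|,\\
D_\lambda(t)&=\lambda-2S(t)
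 +\sum_k\Bigl(|\bar a_k(t)|+\int_{t-h_k}^t|R_k^\lambda(t,s)|\,ds\Bigr).
\end{aligned}
\end{equation}
All these functions are bounded for $t\ge0$, $t-h_k\le s\le t$. The function $F$
of \cite[(2.1)]{Sh18}, with its terms regrouped, is
\begin{equation}\label{F}
F(t,\lambda)=D_\lambda(t)
+\sum_ke^{\lambda h_k}\Bigl(A_k(t+h_k)
 +\int_t^{t+h_k}Q_k^\lambda(\theta,t)\,d\theta\Bigr)
+e^{\lambda\tau}\sigma^2(t+\tau).
\end{equation}
Our only stability assumption is that, for some $\lambda>0$,
\begin{equation}\label{H}
F(t,\lambda)\le0\quad\text{for all }t\ge0.
\end{equation}

For a solution $x$ of \eqref{eq} define $z=x-r$, where
\[
r(t)=\sum_k\int_{t-h_k}^tR_k(t,s)x(s)\,ds,
\]
and collect the terms with $\bar a_k$ and $\bar b_k$ in
\[
u(t)=\sum_k\Bigl(\bar a_k(t)x(t-h_k)+\int_{t-h_k}^t\bar b_k(s)x(s)\,ds\Bigr).
\]
The process $r$ is absolutely continuous, and almost everywhere
\[
r'(t)=\sum_{k=1}^{n_1}\bigl(a_k(t+h_k)x(t)-a_k(t)x(t-h_k)\bigr)
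+\sum_{k=1}^{n_2}\Bigl(h_kb_k(t)x(t)-\int_{t-h_k}^tb_k(s)x(s)\,ds\Bigr).
\]
Omitting the argument $t$ and writing $g$ for $g(t,x_t)$, we therefore have
\begin{equation}\label{neutral}
dz=-(Sx+u+g)\,dt-\sigma x(t-\tau)\,dw.
\end{equation}

\begin{lemma}\label{L}
Assume \eqref{H}, let $0<\mu<\lambda$, and put
$J(T)=\int_{-h}^Te^{\mu t}x^2(t)\,dt$. There is a constant $C>0$ with the
following property. For every solution of \eqref{eq} there is a continuous local
martingale $N$ with $N(0)\ge0$ and $\E N(0)\le C\|\phi\|^2$ such that, almost
surely,
\begin{equation}\label{main}
e^{\mu T}x^2(T)+J(T)\le N(T)+C\int_0^Te^{\mu t}g^2\,dt
\quad\text{for all }T\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi=\phi^2(0)+\int_{-h}^0\phi^2(s)\,ds$, so that
$\E\xi\le(1+h)\|\phi\|^2$. The constants $C_i$ below depend only on $\lambda$,
$\mu$, the delays and the bounds of the coefficients. Choose $c>0$ so small that
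\begin{equation}\label{c}
3c\le\lambda-\mu,\qquad
(1+2c/\lambda)e^{\mu h_k}\le e^{\lambda h_k},\quad k=1,\dots,n.
\end{equation}

We first estimate the quadratic form
\begin{align*}
q&=\lambda z^2-2z(Sx+u)+\sigma^2x^2(t-\tau)\\
 &=(\lambda-2S)x^2+2x\bigl((S-\lambda)r-u\bigr)+\lambda r^2+2ru
   +\sigma^2x^2(t-\tau).
\end{align*}
Applying $2|x(s)x(s')|\le x^2(s)+x^2(s')$ to each product of two values of $x$
gives
\begin{align*}
2x\bigl((S-\lambda)r-u\bigr)&\le
 \sum_k\Bigl(|\bar a_k|\bigl(x^2+x^2(t-h_k)\bigr)
 +\int_{t-h_k}^t|R_k^\lambda(t,s)|\bigl(x^2+x^2(s)\bigr)ds\Bigr),\\
r^2&\le R\sum_k\int_{t-h_k}^t|R_k(t,s)|x^2(s)\,ds,\\
2ru&\le\sum_k\Bigl(R|\bar a_k|x^2(t-h_k)
 +\int_{t-h_k}^t\bigl(P_0|R_k(t,s)|+R|\bar b_k(s)|\bigr)x^2(s)\,ds\Bigr).
\end{align*}
With $H_k(t)=A_k(t)x^2(t-h_k)+\int_{t-h_k}^tQ_k^\lambda(t,s)x^2(s)\,ds$, it
follows that
\begin{equation}\label{point}
q\le D_\lambda x^2+\sum_kH_k+\sigma^2x^2(t-\tau).
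\end{equation}
Since $Q_k^\lambda\ge\lambda R|R_k|$, the bound for $r^2$ also gives
$\lambda r^2\le\sum_kH_k$. Hence
\[
q+2cr^2\le D_\lambda x^2+(1+2c/\lambda)\sum_kH_k+\sigma^2x^2(t-\tau).
\]

Multiply this by $e^{\mu t}$ and integrate over $[0,T]$. The value $x^2(s)$ enters
$H_k(t)$ only for $s\le t\le s+h_k$, and it does so with a nonnegative
coefficient. So Fubini's theorem and \eqref{c} yield
\[
(1+2c/\lambda)\int_0^Te^{\mu t}H_k\,dt
\le C_1\xi+e^{\lambda h_k}\int_0^Te^{\mu s}
\Bigl(A_k(s+h_k)+\int_s^{s+h_k}Q_k^\lambda(t,s)\,dt\Bigr)x^2(s)\,ds,
\]
where $C_1\xi$ accounts for $s<0$. In the term with $\sigma$, substitute
$s=t-\tau$ and use $e^{\mu\tau}\le e^{\lambda\tau}$. The coefficients of
$e^{\mu s}x^2(s)$ now add up to \eqref{F}, and so
\begin{equation}\label{int}
\int_0^Te^{\mu t}(q+2cr^2)\,dt
\le C_2\xi+\int_0^Te^{\mu s}F(s,\lambda)x^2(s)\,ds\le C_2\xi.
\end{equation}

By \eqref{neutral} and It\^o's formula,
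\[
d(e^{\mu t}z^2)=e^{\mu t}\bigl[q-(\lambda-\mu)z^2-2zg\bigr]dt+dM,
\]
where $M$ is a continuous local martingale with $M(0)=0$. We have
$-2zg\le cz^2+g^2/c$, $\lambda-\mu\ge3c$ and $x^2\le2z^2+2r^2$. Thus the square
bracket is at most $q+2cr^2-cx^2+g^2/c$. Integrating, and using \eqref{int} and
$z^2(0)+cJ(0)\le C_3\xi$, we get
\begin{equation}\label{energy}
e^{\mu T}z^2(T)+cJ(T)\le(C_2+C_3)\xi+M(T)+\frac1c\int_0^Te^{\mu t}g^2\,dt.
\end{equation}

Finally, the kernels $R_k$ are bounded, so the Cauchy--Schwarz inequality gives
\[
r^2(T)\le C_4\int_{T-h}^Tx^2(s)\,ds\le C_4e^{\mu h}e^{-\mu T}J(T).
\]
As $x^2\le2z^2+2r^2$, the left side of \eqref{main} is at most a constant $C_5$
times the left side of \eqref{energy}. Take $N=C_5\bigl((C_2+C_3)\xi+M\bigr)$.
\end{proof}

\begin{theorem}\label{Tlin}
Let $g\equiv0$ and let \eqref{H} hold for some $\lambda>0$. Then the zero solution
of \eqref{eq} is exponentially mean square stable, with any rate
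$\mu\in(0,\lambda)$.
\end{theorem}

\begin{proof}
By \eqref{main}, $0\le e^{\mu t}x^2(t)\le N(t)$. Theorem~\ref{Tmart} gives
$e^{\mu t}\E x^2(t)\le\E N(0)\le C\|\phi\|^2$.
\end{proof}

\section{Stability in probability of the full equation}

While the solution is small, the last term of \eqref{main} does not exceed
$J(T)$. This is all that the main theorem requires.

\begin{theorem}\label{Tmain}
Let $g$ satisfy \eqref{g} and let \eqref{H} hold for some $\lambda>0$. Then the
zero solution of \eqref{eq} is stable in probability. Moreover, for each
$\mu\in(0,\lambda)$ there are $C,\varepsilon_0>0$ such that
\begin{equation}\label{quant}
\Prob\bigl\{|x(t)|<\varepsilon e^{-\mu t/2}\text{ for all }t\ge0\bigr\}
\ge1-\frac{C\|\phi\|^2}{\varepsilon^2}
\end{equation}
whenever $0<\varepsilon\le\varepsilon_0$ and $\|\phi\|_0<\varepsilon$ a.s.
\end{theorem}

\begin{proof}
Take $C$ and $N$ from Lemma~\ref{L}, and choose $\varepsilon_0>0$ with
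$CG^2e^{\mu h}\varepsilon_0^{2\alpha-2}\le1$. Let
$\rho=\inf\{t\ge0:|x(t)|\ge\varepsilon\}$. For finite $T\le\rho$ we have
$|x|\le\varepsilon$ on $[-h,T]$. Hence, by \eqref{g} and the Cauchy--Schwarz
inequality,
\[
C\int_0^Te^{\mu t}g^2\,dt
\le CG\varepsilon^{2\alpha-2}\int_{-h}^0\int_0^Te^{\mu t}x^2(t+s)\,dt\,dG(s)
\le CG^2e^{\mu h}\varepsilon^{2\alpha-2}J(T)\le J(T).
\]
For such $T$, \eqref{main} therefore gives $e^{\mu T}x^2(T)\le N(T)$. In
particular, the local martingale $N(t\wedge\rho)$ is nonnegative. By
Theorem~\ref{Tmart}, the event $\{\sup_tN(t\wedge\rho)<\varepsilon^2\}$ has
probability at least $1-C\|\phi\|^2/\varepsilon^2$. On this event $\rho=\infty$,
since otherwise $N(\rho)\ge x^2(\rho)=\varepsilon^2$. So on this event
$e^{\mu t}x^2(t)<\varepsilon^2$ for all $t\ge0$, which proves \eqref{quant}.

Stability in probability follows on taking
$\varepsilon=\min\{\varepsilon_0,\varepsilon_1\}$ and any
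$\delta\in(0,\varepsilon]$ with $C\delta^2<\varepsilon_2\varepsilon^2$.
\end{proof}

\begin{corol}\label{Cor}
In Theorems~\ref{Tlin} and~\ref{Tmain}, assumption \eqref{H} is satisfied for all
small $\lambda>0$ if $\sup_{t\ge0}F(t,0)<0$.
\end{corol}

Indeed, the coefficients are bounded, so $F(t,\lambda)\to F(t,0)$ uniformly in $t$
as $\lambda\downarrow0$.

\begin{remark}
Theorem~3.1 of \cite{Sh18} asserts stability in probability when
\begin{equation}\label{old1}
\inf_{t\ge0}S(t)>0,\qquad\sup_{t\ge0}R(t)<1
\end{equation}
and, for some $\lambda,\varepsilon>0$ and all $t\ge0$,
\begin{equation}\label{old2}
F(t,\lambda)+\varepsilon^{\alpha-1}G\Bigl(1+2e^{\lambda h}
+\sum_ke^{\lambda h_k}\int_t^{t+h_k}|R_k(\theta,t)|\,d\theta\Bigr)\le0.
\end{equation}
Since \eqref{old2} implies \eqref{H}, Theorem~\ref{Tmain} contains that result for
each of the $(n+1)^2$ pairs $(n_1,n_2)$. Likewise, Theorem~\ref{Tlin} contains
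\cite[Theorem~2.1]{Sh18}, which assumes both \eqref{H} and \eqref{old1}.
Condition (2.5) of \cite{Sh18} says that $\sup_tF(t,0)/S(t)<0$. Together with
$\inf_tS(t)>0$ it gives $\sup_tF(t,0)<0$, so Corollaries~2.1 and~3.1 of that
paper follow from Corollary~\ref{Cor}.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{Tmain} uses the equation only up to the time $\rho$. It
therefore also applies to solutions defined up to a possible explosion time.
\end{remark}

\section{A particular case with periodic coefficients}

The first inequality in \eqref{old1} is automatic, because \eqref{H} forces
$S(t)\ge\lambda/2$. The second one is a real restriction, as the next example
shows.

\begin{example}
Let $p$ be the $2$-periodic function equal to $1.8e^{-t}$ on $[0,1)$ and to $0$ on
$[1,2)$. For a constant $\sigma$ with $\sigma^2<0.2$ and any $g$ satisfying
\eqref{g}, take
\begin{equation}\label{ex}
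dx(t)+\bigl((1-p(t))x(t)+p(t-1)x(t-1)+g(t,x_t)\bigr)dt
+\sigma x(t-\tau)\,dw(t)=0.
\end{equation}
Here $n=1$, $h_1=1$ and $b_1=0$, so the value of $n_2$ plays no role. For $n_1=1$
we find $S=1$, $P_0=0$, $R_1(t,s)=R_1^0(t,s)=Q_1^0(t,s)=p(s)$ and
\[
R(t)=\int_{t-1}^tp(s)\,ds,\qquad F(t,0)=-2+R(t)+p(t)+\sigma^2.
\]
The sum $R+p$ equals $1.8$ on $[0,1)$ and is at most $1.8(1-e^{-1})$ on $[1,2)$.
Thus $F(t,0)\le\sigma^2-0.2<0$. By Corollary~\ref{Cor}, the zero solution of
\eqref{ex} is stable in probability, and that of its linear part is exponentially
mean square stable.

However, \eqref{old1} fails for every pair $(n_1,n_2)$. If $n_1=1$, then
$R(1)=1.8(1-e^{-1})>1$. If $n_1=0$, then $S(t)=1-p(t)$ is negative for small
$t\ge0$.
\end{example}

\section{Conclusions}

For the scalar equation \eqref{eq} with bounded coefficients and a nonlinearity
satisfying \eqref{g}, both stability theorems of \cite{Sh18} follow from the
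pathwise inequality \eqref{main}. It is enough to check $F(t,\lambda)\le0$,
$t\ge0$, for one $\lambda>0$ and one pair $(n_1,n_2)$. Neither the contraction
condition on the neutral term nor a correction of $F$ for the nonlinearity is
needed. The same argument shows that solutions with small initial functions decay
exponentially with probability close to one.

\begin{thebibliography}{99}

\bibitem{BeBrDo}
Berezansky, L., Braverman, E., Domoshnitsky, A.: On exponential stability of
linear and nonlinear delay differential equations: a review and new results.
arXiv:2601.03454 (2026)

\bibitem{FrSh}
Fridman, E., Shaikhet, L.: Simple LMIs for stability of stochastic systems with
delay term given by Stieltjes integral or with stabilizing delay. Syst. Control
Lett. \textbf{124}, 83--91 (2019)

\bibitem{KaPo}
Kadiev, R., Ponosov, A.: Stability of stochastic functional differential
equations and the W-transform. Electron. J. Differ. Equ. \textbf{2004}(92), 1--36
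(2004)

\bibitem{KaSh}
Karatzas, I., Shreve, S.E.: Brownian Motion and Stochastic Calculus, 2nd edn.
Springer (1991)

\bibitem{KoSh}
Kolmanovskii, V., Shaikhet, L.: Construction of Lyapunov functionals for
stochastic hereditary systems: a survey of some recent results. Math. Comput.
Model. \textbf{36}, 691--716 (2002)

\bibitem{LiMa}
Liao, X.X., Mao, X.: Almost sure exponential stability of neutral stochastic
differential difference equations. J. Math. Anal. Appl. \textbf{212}(2), 554--570
(1997)

\bibitem{Ma}
Mao, X.: Exponential stability in mean square of neutral stochastic differential
functional equations. Syst. Control Lett. \textbf{26}, 245--251 (1995)

\bibitem{Ng}
Ngoc, P.H.A.: Novel criteria for exponential stability in mean square of
stochastic functional differential equations. Proc. Am. Math. Soc. \textbf{148},
3427--3436 (2020)

\bibitem{Sh95}
Shaikhet, L.: Stability in probability of nonlinear stochastic systems with
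delay. Math. Notes \textbf{57}(1), 103--106 (1995)

\bibitem{Sh10}
Shaikhet, L.: Some new aspects of Lyapunov-type theorems for stochastic
differential equations of neutral type. SIAM J. Control Optim. \textbf{48}(7),
4481--4499 (2010)

\bibitem{Sh13}
Shaikhet, L.: Lyapunov Functionals and Stability of Stochastic Functional
Differential Equations. Springer (2013)

\bibitem{Sh18}
Shaikhet, L.: Multi-condition of stability for nonlinear stochastic
non-autonomous delay differential equation. Mod. Stoch. Theory Appl.
\textbf{5}(3), 337--351 (2018). arXiv:1810.10390

\end{thebibliography}

\end{document}
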